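\documentclass[11pt]{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}[2][]{\mathbb{E}_{#1}\left[#2\right]}
\newcommand{\nablafd}{\nabla^{\mathrm{FD}}}

\title{A Short Convergence Proof for Adaptive Sampling Quasi-Newton Methods with Finite-Difference Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bollapragada and Wild showed that a stochastic quasi-Newton iteration with finite-difference gradients converges, up to an error caused by the finite-difference bias, when its sample sizes obey a norm test or an inner product quasi-Newton test. We give one short, self-contained proof for both tests, covering the linear rate and the nonconvex rate. Each test bounds the second moment of the step by the term that completes a square in Taylor's inequality, so no cross term between the gradient and the bias has to be estimated. For the inner product test we recover the original constants. For the norm test we allow steps at least four times as long and reduce the bias term by more than half.
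\end{abstract}

\section{Introduction}

This note concerns the problem
\begin{equation*}
\min_{x\in\R^d} F(x)=\E[\zeta]{f(x,\zeta)}
\end{equation*}
when values of $f$ can be sampled but derivatives cannot. Fix $\nu>0$, and for a function $h$ on $\R^d$ and a sample $S_k$ of $\zeta$ put
\begin{equation*}
\nablafd h(x):=\left[\frac{h(x+\nu e_j)-h(x)}{\nu}\right]_{j=1}^d,
\qquad
F_{S_k}(x):=\frac1{|S_k|}\sum_{\zeta_i\in S_k}f(x,\zeta_i),
\end{equation*}
where $e_1,\dots,e_d$ are the coordinate vectors. Bollapragada and Wild \cite{BW} use $\nablafd F_{S_k}$ in a quasi-Newton method and propose two tests for choosing $|S_k|$. Their main result is stated in four parts \cite[Theorems 6, 7, 9, and 10]{BW}: for each test, a linear rate for strongly convex $F$ and a sublinear rate for $F$ bounded below.

We obtain all four parts from one lemma. Let $u$ be the gradient of $F$, $v$ its finite-difference approximation, and $H$ the quasi-Newton matrix. After scaling, the first-order term in the expected change of $F$ is $-2u^THv$. Under either test, the step-length restriction makes the second-order term at most $v^THv$. Their sum is therefore at most
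\begin{equation}\label{eq:square}
-2u^THv+v^THv=(v-u)^TH(v-u)-u^THu,
\end{equation}
which is already a bias term minus a descent term.

The remainder of this section credits earlier work and fixes notation. Section~\ref{sec:alg} states the iteration and the tests, and Section~\ref{sec:analysis} contains the proof. Section~\ref{sec:compare} checks that the theorems of \cite{BW} follow in full and compares the arguments. Section~\ref{sec:final} comments on sharpness and scope.

\subsection{Literature Review}

Byrd et al.~\cite{BCNW} analyzed the norm test for unbiased gradients. The inner product and orthogonality tests are due to Bollapragada et al.~\cite{BBN} and were carried over to quasi-Newton directions in \cite{BMNST}. The orthogonal decomposition of the sampling error that we use comes from these two papers. Espath et al.~\cite{EKTV} use it to relate the two kinds of test.

The argument closest to ours is that of Ajalloeian and Stich \cite[Section 4.1]{AS} for biased stochastic gradient descent. We take from them the idea of using the identity \eqref{eq:square}. For $H=I$ and the norm test our argument reduces to theirs, and we claim no simplification in that special case. Our contribution is the observation that the single variance bound \eqref{eq:var} below lets this identity handle variable matrices and both tests over the full range of step lengths. A change of variables in their lemma does not achieve this; see Section~\ref{sec:proofs}.

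The only earlier proof of the full result that we know is the one in \cite{BW}. Later work on adaptive sampling with other difference estimators \cite{BKW,BK} takes $H=I$ and keeps the separate estimates used for the norm test in \cite{BW}. General frameworks for biased gradients, without a scaling matrix \cite{DMSR} or with one \cite{SFGL}, take separate bounds on the first- and second-order terms as hypotheses. Berahas et al.~\cite{BCS} give a recent account of inexact gradient oracles, including quasi-Newton scaling. The passage from a descent inequality to rates is standard \cite{GL,KNS}.

\subsection{Notation and Preliminaries}

Norms are Euclidean, and $x_0\in\R^d$ is arbitrary and fixed. We write $\E[k]{\cdot}$ for expectation conditional on the history before $S_k$ is drawn. As in the analysis of \cite{BW}, this history determines the iterate $x_k$, the quasi-Newton matrix $H_k$, and the sample size $|S_k|$. Within iteration $k$ we abbreviate
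\begin{equation*}
H=H_k,\qquad u=\nabla F(x_k),\qquad v=\nablafd F(x_k),\qquad g=\nablafd F_{S_k}(x_k).
\end{equation*}
Thus $g$ is the average of the vectors $g_i=\nablafd f(\cdot,\zeta_i)(x_k)$ over $\zeta_i\in S_k$.

\begin{assum}\label{as:sample}
Given the history, the elements of $S_k$ are independent copies of $\zeta$.
\end{assum}

Since $\nablafd$ is linear, this gives $\E[k]{g}=\E[k]{g_i}=v$.

\begin{assum}\label{as:smooth}
The gradient $\nabla F$ exists and is $L$-Lipschitz on $\R^d$, with $L>0$.
\end{assum}

Integrating $(\nabla F(x+ts)-\nabla F(x))^Ts$ over $t\in[0,1]$ gives Taylor's inequality
\begin{equation}\label{eq:taylor}
\left|F(x+s)-F(x)-\nabla F(x)^Ts\right|\le\frac L2\|s\|^2 .
\end{equation}
The choice $s=\nu e_j$ shows that $|v_j-u_j|\le L\nu/2$, and so
\begin{equation}\label{eq:bias}
\|v-u\|^2\le \frac{L^2\nu^2d}{4}.
\end{equation}

\section{The Zeroth-Order Stochastic Quasi-Newton Iteration}
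\label{sec:alg}

For a fixed step length $\alpha>0$, the iterates are
\begin{equation}\label{eq:iter}
x_{k+1}=x_k-\alpha H_k\nablafd F_{S_k}(x_k).
\end{equation}
The sample sizes satisfy, at every iteration, one of the two exact-variance tests of \cite{BW}. The test and its parameter $\theta>0$ are chosen in advance.

\subsection{Norm Test}

The first test limits the whole sampling error:
\begin{equation}\label{eq:norm}\tag{Norm}
\E[k]{\|g-v\|^2}\le\theta^2\|v\|^2 .
\end{equation}

\subsection{Inner Product Quasi-Newton Test}

The second test limits the error of $Hg$ in the direction of $Hv$:
\begin{equation}\label{eq:ipqn}\tag{IPQN}
\E[k]{\left((Hg-Hv)^THv\right)^2}\le\theta^2\|Hv\|^4 .
\end{equation}
It is always accompanied by the orthogonality condition \cite[Assumption 8]{BW}
\begin{equation}\label{eq:orth}\tag{Orth}
\frac{\E[k]{\|QHg_i\|^2}}{|S_k|}\le\psi^2\|Hv\|^2 ,
\end{equation}
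where $\psi>0$ is a constant and $Q$ is the orthogonal projector onto $(Hv)^\perp$. In particular, $Q=I$ when $v=0$.

\section{Analysis of the Iteration}
\label{sec:analysis}

Only the following property of the matrices is needed.

\begin{assum}\label{as:eigs}
Every $H_k$ is symmetric with eigenvalues in a fixed interval $[\Lambda_1,\Lambda_2]$, where $\Lambda_1>0$.
\end{assum}

In particular $H^2\preceq\Lambda_2H$, so $\|Hv\|^2\le\Lambda_2\,v^THv$. We set
\begin{equation*}
\kappa:=\frac{\Lambda_2}{\Lambda_1},\qquad
B:=\frac{\kappa L^2\nu^2d}{4},\qquad
\eta:=\begin{cases}
\kappa\theta^2&\text{under \eqref{eq:norm},}\\
\theta^2+\psi^2&\text{under \eqref{eq:ipqn} and \eqref{eq:orth}.}
\end{cases}
\end{equation*}

\subsection{Descent under Either Test}

\begin{lem}\label{lem:descent}
Let Assumptions \ref{as:sample}--\ref{as:eigs} hold, and run \eqref{eq:iter} with either test and with
\begin{equation}\label{eq:step}
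0<\alpha\le\frac1{(1+\eta)L\Lambda_2}.
\end{equation}
Then, for every $k$,
\begin{equation*}
\E[k]{F(x_{k+1})}\le F(x_k)+\frac{\alpha\Lambda_1}{2}\left(B-\|\nabla F(x_k)\|^2\right).
\end{equation*}
\end{lem}

\begin{proof}
We first check that either test gives
\begin{equation}\label{eq:var}
\E[k]{\|Hg-Hv\|^2}\le\eta\Lambda_2\,v^THv .
\end{equation}
Under \eqref{eq:norm}, the left side is at most $\Lambda_2^2\theta^2\|v\|^2\le\kappa\theta^2\Lambda_2\,v^THv$. Under \eqref{eq:ipqn}, the component of $Hg-Hv$ along $Hv$ has mean square at most $\theta^2\|Hv\|^2$. The orthogonal component $QHg$ is an average of $|S_k|$ i.i.d.\ vectors $QHg_i$ of mean $QHv=0$, so its mean square is the left side of \eqref{eq:orth}. The total is at most $(\theta^2+\psi^2)\|Hv\|^2\le\eta\Lambda_2\,v^THv$.

Now
\begin{align*}
\frac2\alpha\Big(\E[k]{F(x_{k+1})}-F(x_k)\Big)
&\le-2u^THv+\alpha L\Big(\|Hv\|^2+\E[k]{\|Hg-Hv\|^2}\Big)\\
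&\le-2u^THv+v^THv\\
&=(v-u)^TH(v-u)-u^THu\\
&\le\Lambda_1\left(B-\|u\|^2\right),
\end{align*}
where the first line is \eqref{eq:taylor} with $s=-\alpha Hg$ and $\E[k]{g}=v$; the second uses $\|Hv\|^2\le\Lambda_2\,v^THv$, \eqref{eq:var}, and \eqref{eq:step}; and the last uses Assumption~\ref{as:eigs} and \eqref{eq:bias}.
\end{proof}

\subsection{Convergence Results}

Let $F_{\min}$ be a finite lower bound for $F$, and put $\Delta_k:=\E{F(x_k)-F_{\min}}$. Averaging Lemma~\ref{lem:descent} over the history gives
\begin{equation}\label{eq:rec}
\Delta_{k+1}+\frac{\alpha\Lambda_1}{2}\E{\|\nabla F(x_k)\|^2}\le\Delta_k+\frac{\alpha\Lambda_1}{2}B .
\end{equation}
All terms are nonnegative, so by induction they are all finite.

\subsubsection{Strongly Convex Functions}

As in \cite{BW}, we assume only the Polyak--\L{}ojasiewicz inequality, which $\mu$-strongly convex functions satisfy.

\begin{assum}\label{as:pl}
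The function $F$ has a minimizer $x^*$, and for some $\mu>0$ we have $\|\nabla F(x)\|^2\ge2\mu(F(x)-F(x^*))$ at every $x$.
\end{assum}

\begin{thm}[Either Test]\label{thm:lin}
Under the hypotheses of Lemma~\ref{lem:descent} and Assumption~\ref{as:pl}, for all $k\ge0$,
\begin{equation*}
\E{F(x_k)-F(x^*)}\le(1-\mu\Lambda_1\alpha)^k\big(F(x_0)-F(x^*)\big)+\frac{\Lambda_2L^2\nu^2d}{8\mu\Lambda_1}.
\end{equation*}
\end{thm}

\begin{proof}
The claim is trivial for constant $F$. Otherwise $\mu\le L$, because \eqref{eq:taylor} with $s=-\nabla F(x)/L$ gives $\|\nabla F(x)\|^2\le2L(F(x)-F(x^*))$. Hence $1-\mu\Lambda_1\alpha\ge0$ by \eqref{eq:step}. With $F_{\min}=F(x^*)$, Assumption~\ref{as:pl} turns \eqref{eq:rec} into
\begin{equation}\label{eq:contract}
\Delta_{k+1}-\frac B{2\mu}\le(1-\mu\Lambda_1\alpha)\left(\Delta_k-\frac B{2\mu}\right).
\end{equation}
Iterating gives $\Delta_k-B/(2\mu)\le(1-\mu\Lambda_1\alpha)^k\Delta_0$.
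\end{proof}

\subsubsection{Nonconvex Functions}

\begin{thm}[Either Test]\label{thm:sub}
Under the hypotheses of Lemma~\ref{lem:descent}, if $F\ge F_{\min}>-\infty$, then for all $T\ge1$,
\begin{equation*}
\min_{0\le k\le T-1}\E{\|\nabla F(x_k)\|^2}\le\frac{2\,(F(x_0)-F_{\min})}{\alpha T\Lambda_1}+\frac{\Lambda_2L^2\nu^2d}{4\Lambda_1}.
\end{equation*}
\end{thm}

\begin{proof}
Sum \eqref{eq:rec} over $0\le k\le T-1$, discard $\Delta_T\ge0$, and divide by $\alpha T\Lambda_1/2$. This bounds the average of the $T$ expectations, and hence their minimum.
\end{proof}

\section{Comparison with Earlier Analyses}
\label{sec:compare}

\subsection{The Statements}

Our Assumptions \ref{as:sample}--\ref{as:pl} are Assumptions 1, 2, 7, and 9 of \cite{BW}, and the lower bound $F_{\min}$ is Assumption 10 there. For the inner product test, Theorems \ref{thm:lin} and \ref{thm:sub} are \cite[Theorems 7 and 10]{BW}, except that equality is now allowed in \eqref{eq:step}.

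For the norm test, \cite[Theorems 6 and 9]{BW} require $\alpha\le1/(4\kappa(1+\theta^2)L\Lambda_2)$. This limit is at most a quarter of the one in \eqref{eq:step}, since $1+\kappa\theta^2\le\kappa(1+\theta^2)$. The right-hand sides in those theorems are
\begin{gather*}
\left(1-\frac{\mu\Lambda_1\alpha}2\right)^k\big(F(x_0)-F(x^*)\big)+\frac{(\Lambda_1+2\Lambda_2)L^2\nu^2d}{8\mu\Lambda_1},\\
\frac{4\,(F(x_0)-F_{\min})}{\alpha T\Lambda_1}+\frac{(\Lambda_1+2\Lambda_2)L^2\nu^2d}{4\Lambda_1}.
\end{gather*}
Each term is at least the corresponding term of ours; recall that $1-\mu\Lambda_1\alpha\ge0$ unless $F$ is constant. All four theorems therefore follow.

\subsection{The Proofs}
\label{sec:proofs}

The proof in \cite{BW} substitutes $v=u+\delta$ into the first- and second-order terms and must then remove the cross terms between $u$ and the bias $\delta$. It does so differently for the two tests. Lemma 3 there combines Young's inequality in the metric $H$ with $\|u+\delta\|^2\le2\|u\|^2+2\|\delta\|^2$, which accounts for the weaker constants. Lemma 4 there imports a second-moment bound from \cite{BMNST}, regroups the cross terms around the matrix
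\[
H^{1/2}\left(I-\alpha L(1+\theta^2+\psi^2)H\right)H^{1/2},
\]
checks that this matrix is positive definite, and applies Young's inequality in that metric. Lemma~\ref{lem:descent} replaces both lemmas and the imported bound. It never makes the substitution, so it needs no Young's inequality, matrix square root, or auxiliary metric.

One could instead try to reduce to \cite{AS}. In the case relevant here, their descent lemma concerns a function with an $L'$-Lipschitz gradient and an estimator whose variance is at most $M$ times the squared norm of its mean, and it requires $\alpha\le1/((1+M)L')$. Changing variables to $x=x_k+H^{1/2}z$ at each iteration gives
\[
L'=L\Lambda_2,\qquad M=\frac{\E[k]{(g-v)^TH(g-v)}}{v^THv}.
\]
Under \eqref{eq:norm} we have $M\le\kappa\theta^2$, so this route gives the norm-test case of Lemma~\ref{lem:descent}. It does not give the other case. Take $H=\operatorname{diag}(\Lambda_1,\Lambda_2)$, $|S_k|=1$, and $g=e_2\pm\kappa\psi e_1$ with equally likely signs. Then \eqref{eq:ipqn} and \eqref{eq:orth} hold, but $M=\kappa\psi^2$, which exceeds $\theta^2+\psi^2$ for large $\kappa$. The bound \eqref{eq:var} avoids this loss because it measures the error by $\|H(g-v)\|^2$, the quantity that occurs in Taylor's inequality.

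\section{Final Remarks}
\label{sec:final}

All the inequalities in the proof of Lemma~\ref{lem:descent} can be equalities at once. Let $F(x)=\frac L2\|x\|^2$ and $f(x,\zeta)=(1+\zeta)F(x)$, where $\zeta=\pm\theta$ with equal probability. Take $|S_k|=1$, $H_k=I$, $\Lambda_1=\Lambda_2=1$, $\mu=L$, and $\alpha=1/((1+\theta^2)L)$. Then $g=(1+\zeta)v$ and $v_j-u_j=L\nu/2$, so \eqref{eq:norm}, \eqref{eq:taylor}, \eqref{eq:bias}, and hence \eqref{eq:contract} hold with equality. Both the contraction factor and the limiting error in Theorem~\ref{thm:lin} are attained in this example.

Like the theorems of \cite{BW}, ours concern the exact-variance tests and a fixed step length. They do not cover the sample-based tests or the line search of the practical algorithm, where $|S_k|$ and the step length depend on the current sample.

\end{document}
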